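\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{Latent-variable Private Information Retrieval\\ When Only the Database Knows the Characteristic Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The items that a user retrieves can reveal a sensitive attribute. Latent-variable private information retrieval (LV-PIR) hides this attribute perfectly from a single database, often while downloading only a few of its $K$ messages. Existing schemes compute the query from the characteristic matrix, which lists the distribution of the attribute for every message. A user who does not hold this matrix needs $\Theta(K)$ bits just to download it.

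We determine the asymptotically optimal download cost when the matrix is known only to an honest-but-curious database and the two parties may interact. The columns are drawn independently from a fixed distribution on a finite public set. The cost is averaged over the matrix, and privacy must be perfect for every matrix. Let $R\geq2$ be the rank of the set, and let $d$ be the dimension over $\mathbb{Q}$ spanned by its differences, so that $d=R-1$ for rational entries. For $L$-bit messages and unlimited rounds, the optimal cost is $(1+o(1))(RL+\frac d4\log_2^2K)$ bits. For a fixed number $r$ of rounds and $L=K^{o(1)}$, it is $(1+o(1))(r!\,KL)^{1/r}(\frac d2\log_2K)^{1-1/r}$ bits. The lower bounds hold for all zero-error schemes, linear or not, and rest on a multiscale Littlewood--Offord inequality.
\end{abstract}

\section{Introduction}

Suppose that Alice wants to read an article from a large news archive without disclosing her political leaning. She could request a few more articles as cover, chosen so that the whole request favors neither party. To choose them, she must know what the archive infers from each article. The archive has learned this from its readership, and Alice has not. Nor can she simply ask about the article she wants, since the question would identify it.

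Private information retrieval (PIR) protects Alice by hiding the index of her message \cite{chor}. With perfect privacy, this can be done efficiently from several non-colluding databases \cite{sunjafar}, but a single database has to send all $K$ messages. One way around this is to tolerate some leakage about the index \cite{wpir}. Another is the latent-variable PIR (LV-PIR) model of Samy, Attia, Tandon and Lazos \cite{lvpir}, which asks for perfect privacy only of an attribute $S$ correlated with the index $\theta$. The correlation is described by the \emph{characteristic matrix} $\bH$, whose $k$th column is the distribution of $S$ given $\theta=k$. Two schemes are given in \cite{lvpir}. One searches over partitions of the messages, and the other exploits groups of messages with equal columns. The same authors later characterized the optimal single-database cost \cite{lvcap}. Perfect privacy for a latent variable has also been studied outside PIR \cite{rg}.

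In \cite{lvpir,lvcap} the user knows $\bH$. This matrix has one column per message, so downloading it brings back a cost linear in $K$. In this paper, we ask how far the cost can be reduced when the user does not know $\bH$ and every downloaded bit is counted.

A small example shows how the database can help. Five articles have the colors red, blue, blue, red, red, and $S$ is the color of the requested article. The prior probability of red is $3/5$. No proper subset has this proportion of red, so the partition scheme of \cite{lvpir} downloads everything. Now let the database announce only that $\{1,2\}$ and $\{3,4\}$ contain equally many red articles. Alice names the pair that contains her article, and tosses a fair coin if she wants article $5$. After either reply, the posterior probability of red is $(1+\frac12)/(2+\frac12)=3/5$. Alice has reduced the candidates to three without knowing any color, and the step can be repeated on large sets of candidates.

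We work in the grouped setting of \cite{lvpir}, with a fixed public set of possible columns and messages assigned to the groups independently at random. The database follows the protocol. We find the optimal average download cost, including its leading constant, in two regimes. With unlimited rounds, the cost is asymptotically $RL+\frac d4\log_2^2K$ bits, where $L$ is the message length and $R,d$ depend only on the set of columns (Theorem~\ref{thm:inf}). With a fixed number $r$ of rounds and $L=K^{o(1)}$, the cost is $K^{1/r+o(1)}$, and we determine it up to a factor $1+o(1)$ (Theorem~\ref{thm:r}). A simpler scheme attains the same orders for every matrix with columns in the set (Theorem~\ref{thm:low}). We are not aware of earlier bounds for this setting beyond downloading $\bH$ or all the messages.

Most of the work is in the lower bounds. Each query that the user might send imposes a linear equation on $\bH$, which the database must have certified beforehand. We show that each new equation lets the user reveal at most one more bit about $\theta$. We also show that enough of these equations involve many columns, which makes them expensive to certify. The second step builds on the anti-concentration inequalities of Hal\'asz \cite{halasz} and of Ferber, Jain and Zhao \cite{fjz}.

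\section{Problem Formulation}

A database (DB) stores independent messages $W=(W_1,\dots,W_K)$, each uniform on $\{0,1\}^L$. The latent variable $S$ takes $T$ values. Fix a set $\cC=\{c_1,\dots,c_P\}$ of $P\geq2$ distinct probability vectors in $\RR^T$, and a distribution $\pi$ on $\cC$ with full support. Both are public. The columns $h_1,\dots,h_K$ of $\bH$ are drawn independently from $\pi$, and message $k$ belongs to \emph{group} $p$ if $h_k=c_p$. The desired index $\theta$ is uniform on $[K]=\{1,\dots,K\}$, and $\theta,\bH,W$ are independent. The DB knows $(\bH,W)$, and the user knows only $\theta$.

A scheme with $r$ rounds produces transcripts $\Pi_j=(Q_1,A_1,\dots,Q_j,A_j)$ for $0\leq j\leq r$, and we write $\Pi=\Pi_r$. The query $Q_j$ is drawn from a finite alphabet, according to a distribution that depends on $(\theta,\Pi_{j-1})$. The answer $A_j$ is a function of $(\bH,W,\Pi_{j-1},Q_j)$. It belongs to a prefix-free set of binary strings determined by $(\Pi_{j-1},Q_j)$, which may consist of the empty string alone. Given $(\theta,\bH,W,\Pi)$, the variable $S$ has distribution $h_\theta$. There are two requirements.

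\medskip
\noindent$\bullet$ \textbf{Correctness Constraint:} The message $W_\theta$ is a function of $(\theta,\Pi)$.

\medskip
\noindent$\bullet$ \textbf{Latent-variable Privacy Constraint:} The transcript tells the DB nothing about $S$:
\begin{equation}\label{eq:priv}
I(S;\Pi\mid\bH,W)=0.
\end{equation}

The download cost of a scheme is $D=\E\sum_j|A_j|$, measured in bits and not normalized by $L$. Let $D_r^*$ be its infimum over schemes with $r$ rounds, and let $D_\infty^*=\inf_rD_r^*$.

A user who keeps private coins between rounds induces a scheme of the above form. Public coins and coins of the DB are part of the DB's view. Both constraints must therefore hold for almost every value of these coins, and the coins can be fixed without raising the cost. We use public coins freely in our constructions.

The results depend on $\cC$ through two numbers:
\begin{equation}
R=\dim_{\RR}\operatorname{span}_{\RR}\cC,\qquad
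d=\dim_{\mathbb{Q}}\operatorname{span}_{\mathbb{Q}}\{c_2-c_1,\dots,c_P-c_1\}.
\end{equation}
We have $2\leq R\leq T$ and $R-1\leq d\leq P-1$. If all entries are rational, then $d=R-1$. The additive group $\Gamma$ generated by the differences $c_p-c_1$ is isomorphic to $\ZZ^d$.

Throughout, $\log$ is to base $2$ and $K\to\infty$. Implied constants depend only on $\cC$ and $\pi$, and on $r$ when $r$ is fixed. We write $\one_B$ for the indicator vector of $B\subseteq[K]$, and $\one=\one_{[K]}$. For a subspace $U\subseteq\RR^K$, the space of restrictions of its vectors to the coordinates in $X$ is denoted by $U|_X$.

\section{Main Results}

The user can always download all messages, at a cost of $KL$ bits. With two rounds, the user can instead download $\bH$ and then at most $R$ messages (see Section~\ref{sec:cond}), at a cost of $O(K)+RL$ bits. The next two theorems show how much better one can do.

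\begin{theorem}\label{thm:inf}
For fixed $\cC$ and $\pi$, and uniformly in $L\geq1$,
\begin{align}
D_\infty^*&\leq RL+\frac d4\log^2K+O(\log K),\label{eq:infup}\\
D_\infty^*&\geq\bigl(1-O(K^{-1/2})\bigr)RL+\frac d4\log^2K-O(\log K\log\log K).\label{eq:inflow}
\end{align}
The upper bound is attained with at most $\log K+2$ rounds.
\end{theorem}

\begin{theorem}\label{thm:r}
For fixed $\cC$, $\pi$ and $r\geq1$, and for $L=K^{o(1)}$,
\begin{equation}\label{eq:r}
D_r^*=(1+o(1))\,(r!\,KL)^{1/r}\Bigl(\frac d2\log K\Bigr)^{1-1/r}.
\end{equation}
\end{theorem}

\begin{example}
Let $\cC$ consist of $(0.1,0.9)$, $(0.9,0.1)$ and $(0.5,0.5)$, the columns of the opening example in \cite{lvpir}. Then $R=2$ and $d=1$. For fixed $L$, the optimal costs with one, two, three and unlimited rounds are asymptotic to
\[
KL,\qquad (KL\log K)^{1/2},\qquad \bigl(\tfrac32KL\log^2K\bigr)^{1/3},\qquad \tfrac14\log^2K .
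\]
If the third column is replaced by one with irrational entries, then $d=2$ and the last cost doubles.
\end{example}

\subsection{A Necessary and Sufficient Condition for Latent Variable Privacy}\label{sec:cond}

Let $\bar h=\frac1K\bH\one$ be the prior distribution of $S$ given $\bH$. Call $v\in\RR^K$ \emph{balanced} for $\bH$ if
\begin{equation}\label{eq:bal}
\sum_{k=1}^Kv(k)(h_k-\bar h)=0.
\end{equation}
For indicator vectors, this is the condition of \cite[Lemma 1]{lvpir}. The balanced vectors form a subspace containing $\one$. The vectors $h_k-\bar h$ lie in a space of dimension $R-1$, so \eqref{eq:bal} amounts to at most $R-1$ scalar equations.

Let $\tau$ be a transcript or a prefix of one. Its \emph{likelihood vector} $a_\tau\in\RR^K$ has as its $k$th entry the product of the probabilities with which a user with $\theta=k$ sends the queries in $\tau$. Let $\Omega_\tau$ be the set of pairs $(\bH,W)$ for which the DB gives the answers in $\tau$. Then
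\begin{equation}\label{eq:rect}
\Pr(\tau\mid\theta=k,\bH,W)=\begin{cases}a_\tau(k),&(\bH,W)\in\Omega_\tau,\\0,&\text{otherwise.}\end{cases}
\end{equation}
This is the usual rectangle property of communication protocols \cite{kn}.

\begin{lemma}\label{lem:priv}
A scheme satisfies \eqref{eq:priv} if and only if $a_\tau$ is balanced for $\bH$ whenever $\tau$ is a transcript or prefix and $(\bH,W)\in\Omega_\tau$.
\end{lemma}

\begin{proof}
Fix $(\bH,W)\in\Omega_\tau$ with $a_\tau\neq0$. By \eqref{eq:rect}, the posterior of $S$ given $\tau$ is $\sum_ka_\tau(k)h_k/\sum_ka_\tau(k)$. It equals $\bar h$ exactly when $a_\tau$ is balanced. Finally, independence from $\Pi$ implies independence from each of its prefixes.
\end{proof}

All our schemes use Lemma~\ref{lem:priv} in the same way. Both parties know the current likelihood vector $w$, which starts at $\one$ after a constant first query. An answer specifies a decomposition $w=\sum_iw^{(i)}$ into nonnegative balanced vectors. The next query equals $i$ with probability $w^{(i)}(\theta)/w(\theta)$, which changes the likelihood vector to $w^{(i)}$. This is the familiar splitting of a posterior \cite{am}. In the last round, the DB sends all messages in the support of the current vector. The support always contains $\theta$, so such a scheme is correct and private.

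We also need the following form of Carath\'eodory's theorem.

\begin{lemma}\label{lem:cara}
A nonnegative solution of $\delta$ homogeneous linear equations is a finite sum of nonnegative solutions, each with at most $\delta+1$ nonzero entries.
\end{lemma}

\begin{proof}
The nonnegative solutions with coordinate sum $1$ form a polytope defined by $\delta+1$ equations. Each of its vertices has at most $\delta+1$ nonzero entries.
\end{proof}

Suppose that $w$ is balanced and the user knows $h_k$ for every $k$ in its support. The user can then compute $\bar h$ from \eqref{eq:bal}, and can decompose $w$ by a fixed rule into balanced vectors with at most $R$ nonzero entries. One more round completes the retrieval with at most $RL$ bits. We call this the \emph{finishing step}. It is a standard extreme-point argument, of the kind used for perfect privacy in \cite{rg}.

\subsection{A General LV-PIR Scheme Based on Balanced Partitions}

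As in the five-article example, the DB sets aside a few messages and divides the others into parts with equal column sums. It saves bits by selecting the partition from a public random list. The next lemma estimates how long it has to search. Put $\alpha=\frac14\min_p\pi(c_p)$.

\begin{lemma}\label{lem:part}
Let $b\in\{2,3\}$, and let $B$ be a set of $n$ messages, with $n$ sufficiently large. Suppose that, for every $p$, the number $n_p$ of its messages in group $p$ is at least $\alpha n$ and is divisible by $b$. Call an ordered partition of $B$ into $b$ parts of equal size \emph{good} if all parts have the same column sum and, for every $p$, the number of messages of group $p$ in each part is within $\sqrt n$ of $n_p/b$. A uniformly random partition into $b$ parts of equal size is good with probability $\Omega(n^{-(b-1)d/2})$.
\end{lemma}

\begin{proof}
The lattice $\{x\in\ZZ^P:\sum_px_p=0,\ \sum_px_pc_p=0\}$ has rank $P-1-d$. It therefore has $\Omega(n^{(P-1-d)/2})$ points with $\|x\|_\infty\leq\sqrt n/2$. Choose any $b-1$ such points $x^1,\dots,x^{b-1}$, allowing repetitions, and put $x^b=-\sum_{i<b}x^i$. A partition whose $i$th part has $n_{p,i}=n_p/b+x^i_p$ messages of group $p$ is good. These counts occur with probability
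\[
\prod_{p=1}^P\binom{n_p}{n_{p,1},\dots,n_{p,b}}\Big/\binom{n}{n/b,\dots,n/b}.
\]
By Stirling's formula, the $p$th factor is $\Omega(b^{n_p}n^{-(b-1)/2})$ and the denominator is $O(b^nn^{-(b-1)/2})$. The probability is thus $\Omega(n^{-(b-1)(P-1)/2})$. Summing over the $\Omega(n^{(b-1)(P-1-d)/2})$ choices proves the lemma.
\end{proof}

\noindent\textbf{Splitting a state.} A \emph{state} is a pair $(w,B)$. Here $w$ is a nonnegative balanced vector that equals $1$ on the \emph{block} $B$, and the user knows $h_k$ for all $k\notin B$ in the support of $w$. Let $n_0$ be a large constant. Suppose that $n=|B|\geq n_0$ and that each group makes up a fraction at least $2\alpha$ of $B$. For $b\in\{2,3\}$, a \emph{$b$-split} consists of three steps.

\begin{enumerate}
\item For each $p$, the DB announces the number of messages of group $p$ in $B$ modulo $b$, and removes that many of them from $B$. To name one, it uses a fresh public sequence of uniform samples from the remaining block, and sends in unary the position of the first sample in group $p$. At most $2P$ messages are removed, at an expected cost of $O(1)$ bits. The remaining set $B'$ satisfies the hypotheses of Lemma~\ref{lem:part}.

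\item The DB finds the position $J$ of the first good partition $(B_1,\dots,B_b)$ in a fresh public sequence of random partitions of $B'$ into equal parts. With $M=\lceil n^{(b-1)d/2}\rceil$, it sends $\lfloor J/M\rfloor$ in unary and $J\bmod M$ in binary. Lemma~\ref{lem:part} gives $\E J=O(M)$.

\item The children of the state are $(w^{(i)},B_i)$ for $i\in[b]$, where
\[
w^{(i)}=\one_{B_i}+\tfrac1b\,(w-\one_{B'}).
\]
\end{enumerate}

The vectors $w^{(i)}$ are nonnegative and sum to $w$. They are balanced, because $w^{(i)}-w/b=\one_{B_i}-\one_{B'}/b$ has coordinate sum zero and lies in the kernel of $\bH$. The user knows the columns of the removed messages, so the children are states. The expected cost of the split is at most
\begin{equation}\label{eq:split}
(b-1)\frac d2\log n+O(1).
\end{equation}

Call $\bH$ \emph{typical} if each group makes up a fraction at least $3\alpha$ of $[K]$. A split at least halves the block and changes the group fractions by $O(n^{-1/2})$. Along any sequence of splits of blocks of size at least $n_0$, the total change is thus $O(n_0^{-1/2})$. We choose $n_0$ so that this is at most $\alpha$. For typical $\bH$, every state reached from $(\one,[K])$ can then be split as long as its block has size at least $n_0$.

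The first answer begins with a bit that says whether $\bH$ is typical. If it is not, the DB sends $\bH$ and the parties run the finishing step. This event has probability $e^{-\Omega(K)}$, so sending $\bH$ adds $o(1)$ to the expected cost.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:inf}]
Perform one $2$-split per round until the block has fewer than $n_0$ messages. After $i$ splits, the block has size at most $K2^{-i}$. There are at most $\log K$ splits, and by \eqref{eq:split} their expected cost is at most
\[
\sum_{0\leq i\leq\log K}\Bigl(\frac d2(\log K-i)+O(1)\Bigr)=\frac d4\log^2K+O(\log K).
\]
The DB then sends the columns of the remaining block in $O(1)$ bits, and the finishing step costs at most $RL$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:r}]
For $r=1$, download everything. For $r\geq2$ and $1\leq i\leq r-1$, put
\[
\beta_i=\frac d2\Bigl(1-\frac ir\Bigr)\log K,\qquad \lambda=(KL\beta_1\cdots\beta_{r-1})^{1/r}=K^{1/r+o(1)}.
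\]
Since $\log3$ is irrational, the ratio of consecutive integers of the form $2^x3^y$ tends to $1$. Choose integers $m_i$ of this form with $m_i=(1+o(1))\lambda/\beta_i$, and let $K_i=K/(m_1\cdots m_i)=K^{1-i/r+o(1)}$.

In round $i\leq r-1$, the DB describes a whole tree of splits with $m_i$ leaves, rooted at the current state. Each level consists entirely of $2$-splits or entirely of $3$-splits. The next query selects a leaf. A node with $\ell$ leaves below it has a block of size between $\ell K_i-2P$ and $\ell K_i$, so all the splits are possible for large $K$.

The sum of $b-1$ over the internal nodes is $m_i-1$. A level whose nodes have $\ell$ leaves below them has $m_i/\ell$ nodes, and $\ell$ at least doubles from each level to the one above. Hence the sum of $1+\log\ell$ over the internal nodes is $O(m_i)$. By \eqref{eq:split}, round $i$ has expected cost at most
\[
m_i\Bigl(\frac d2\log K_i+O(1)\Bigr)=(1+o(1))\lambda.
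\]
The final support has at most $K_{r-1}+O(\log K)$ messages, so round $r$ costs at most $(1+o(1))\lambda$ as well. The total is at most $(1+o(1))r\lambda$. This is \eqref{eq:r}, because $r^r\prod_{i=1}^{r-1}(1-i/r)=r!$.
\end{proof}

\subsection{Lower Bounds on the Download Cost}

Fix any scheme with $r$ rounds and cost $D$. We keep track of all the queries that the user could have sent along the way. For $j\in[r]$, let
\[
V_j=\operatorname{span}\bigl(\{\one\}\cup\{a_{(\Pi_{i-1},q)}:\ i\leq j,\ q\text{ a query of round }i\}\bigr).
\]
The space $V_j$ is determined by $\Pi_{j-1}$ and contains $a_{\Pi_j}$. By Lemma~\ref{lem:priv}, its vectors are balanced for every $(\bH,W)\in\Omega_{\Pi_{j-1}}$. Put
\[
V=V_r,\qquad V^0=\Bigl\{v\in V:\sum_kv(k)=0\Bigr\}.
\]
A vector $v$ with coordinate sum zero is balanced exactly when $\bH v=0$. If this holds for all $\bH\in\cC^K$, then changing one column at a time gives $v=0$. Therefore
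\begin{equation}\label{eq:V1}
V_1=\operatorname{span}\{\one\}.
\end{equation}

Let $N$ be the size of the support of $a_\Pi$, and let $\bar N=\E N$. For a fixed subspace $U\subseteq\RR^K$, define
\[
\kappa(U)=-\log\Pr(\bH v=0\text{ for all }v\in U).
\]

\begin{lemma}\label{lem:cost}
$D\geq L\bar N+\E\,\kappa(V^0)$.
\end{lemma}

\begin{proof}
Let $\omega(\tau)=\Pr((\bH,W)\in\Omega_\tau)$. By \eqref{eq:rect}, the conditional probability of the answer $A_j$ given $(\Pi_{j-1},Q_j)$ is $\omega(\Pi_j)/\omega(\Pi_{j-1})$. The answers are prefix-free, so
\[
D\geq\sum_{j=1}^rH(A_j\mid\Pi_{j-1},Q_j)=\E[-\log\omega(\Pi)].
\]
Fix a complete transcript $\tau$ of positive probability. By correctness, $W_k$ is constant on $\Omega_\tau$ for each $k$ with $a_\tau(k)>0$. By privacy, $\bH v=0$ on $\Omega_\tau$ for each $v\in V^0$. Since $\bH$ and $W$ are independent, $\omega(\tau)\leq2^{-LN-\kappa(V^0)}$.
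\end{proof}

\noindent\textbf{The cost of certifying equations.} Call $I\subseteq[K]$ \emph{independent} for $U$ if $U|_I=\RR^I$. Part (a) of the next lemma is Odlyzko's argument \cite{odlyzko}. Part (b) follows the Fourier and H\"older method used for Hal\'asz-type inequalities \cite{halasz,fjz}. Its random exponents let us treat equations with very different support sizes at once.

\begin{lemma}\label{lem:lo}
There are constants $\gamma>0$ and $C\geq1$, depending only on $\cC$ and $\pi$, such that the following hold for every subspace $U\subseteq\RR^K$.
\begin{enumerate}
\item[(a)] $\kappa(U)\geq\gamma\dim U$.
\item[(b)] Let $t_1,\dots,t_K\geq0$ and $I\subseteq[K]$ be random, defined on a common finite probability space. Suppose that $\E t_k\leq1$ for all $k$, that $I$ is always independent for $U$, and that $t_k>0$ for $k\in I$. Then
\[
\kappa(U)\geq\frac d2\,\E\sum_{k\in I}\log\frac{t_k}{C}.
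\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis of $U$, and let $u_k\in\RR^{\dim U}$ list the $k$th coordinates of the basis vectors. A set $I$ is independent exactly when the vectors $(u_k)_{k\in I}$ are linearly independent. The event in the definition of $\kappa(U)$ is $\sum_ku_k\otimes h_k=0$.

For (a), take an independent set of size $\dim U$. On this event, the columns outside the set determine those inside it. So we can take $\gamma=-\log\max_p\pi(c_p)$.

For (b), put $z_k=h_k-c_1\in\Gamma$. For a character $\xi\in\widehat\Gamma\cong(\RR/\ZZ)^d$, let $f(\xi)=|\E\,\xi(z_1)|$. The support of $z_1$ contains $0$ and generates $\Gamma$. Hence $f(\xi)=1$ only at $\xi=0$, and the covariance matrix of $z_1$, viewed as a vector in $\ZZ^d$, is nonsingular. A Taylor expansion at $0$ and compactness give $f(\xi)\leq e^{-\eta\|\xi\|^2}$ on $[-\frac12,\frac12]^d$ for some $\eta>0$. Thus, for a suitable $C\geq1$,
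\begin{equation}\label{eq:gauss}
\int_{\widehat\Gamma}f(\xi)^t\,d\xi\leq(C/t)^{d/2}\qquad\text{for all }t>0.
\end{equation}

Let $G$ be the additive group generated by the tensors $u_k\otimes z$ with $k\in[K]$ and $z\in\Gamma$, with the discrete topology. It is finitely generated and torsion-free, so its dual $\widehat G$ is a torus. For $\chi\in\widehat G$, define $\chi_k\in\widehat\Gamma$ by $\chi_k(z)=\chi(u_k\otimes z)$. Our event fixes the value of $\sum_ku_k\otimes z_k$, so Fourier inversion gives
\[
2^{-\kappa(U)}\leq\int_{\widehat G}\prod_{k=1}^Kf(\chi_k)\,d\chi,
\]
where $d\chi$ is the Haar probability measure. Let $e$ range over the outcomes of the finite probability space. Since $0\leq f\leq1$ and $\E t_k\leq1$, the integrand is at most $\prod_e\bigl(\prod_{k\in I(e)}f(\chi_k)^{t_k(e)}\bigr)^{\Pr(e)}$. H\"older's inequality now gives
\begin{equation}\label{eq:holder}
2^{-\kappa(U)}\leq\prod_e\Bigl(\int_{\widehat G}\prod_{k\in I(e)}f(\chi_k)^{t_k(e)}\,d\chi\Bigr)^{\Pr(e)}.
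\end{equation}
For an independent set $I$, the homomorphism $\Gamma^I\to G$ given by $(y_k)\mapsto\sum_{k\in I}u_k\otimes y_k$ is injective. Its dual $\chi\mapsto(\chi_k)_{k\in I}$ is therefore surjective, and carries Haar measure to Haar measure. Each integral in \eqref{eq:holder} thus factors over $k\in I(e)$. Applying \eqref{eq:gauss} and taking logarithms proves (b).
\end{proof}

To see how widely the equations are spread, we restrict them to a random set of messages. Choose a uniformly random ordering of $[K]$ that starts with $\theta$, independently of everything else given $\theta$. Let $X_s$ be the unordered set of its first $s$ elements. Given $X_s$, the index $\theta$ is uniform on $X_s$. For $s\in[K]$ and $2\leq j\leq r$, define
\[
g(s)=\E\dim V|_{X_s},\qquad \Delta_j(s)=\E\bigl[\dim V_j|_{X_s}-\dim V_{j-1}|_{X_s}\bigr].
\]
By \eqref{eq:V1}, $g(s)=1+\sum_{j=2}^r\Delta_j(s)$. Each $\Delta_j$ is nonnegative. It is also nondecreasing in $s$, since for $X\subseteq X'$ restriction maps the quotient $V_j|_{X'}/V_{j-1}|_{X'}$ onto $V_j|_X/V_{j-1}|_X$.

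\begin{lemma}\label{lem:int}
Let $\Lambda=\log\frac{K-1}{C\ln K}=\log K-O(\log\log K)$. For large $K$,
\[
D\geq L\bar N+\frac d2\int_0^\Lambda\bigl(g(\lfloor2^x\rfloor)-2\bigr)\,dx .
\]
\end{lemma}

\begin{proof}
Condition on $(\theta,\Pi)$. This fixes $V$ and leaves the ordering of the other indices uniform. Let $\sigma_k$ be the position of $k$ in the ordering. Put $t_\theta=0$, and $t_k=(K-1)/(\sigma_k\ln K)$ for $k\neq\theta$. For $k\neq\theta$, we then have
\[
\E t_k=\frac1{\ln K}\sum_{i=2}^K\frac1i\leq1,\qquad \log\frac{t_k}C=\Lambda-\log\sigma_k .
\]
Scan the positions $2,\dots,\lfloor2^\Lambda\rfloor$ in order, and greedily build a set $I$ that is independent for $V^0$. For $s\leq2^\Lambda$,
\[
|I\cap X_s|=\dim V^0|_{X_s\setminus\{\theta\}}\geq\dim V|_{X_s}-2.
\]
Moreover, $\sum_{k\in I}(\Lambda-\log\sigma_k)=\int_0^\Lambda|I\cap X_{\lfloor2^x\rfloor}|\,dx$. Apply Lemma~\ref{lem:lo}(b) to $V^0$, average over $(\theta,\Pi)$, and use Lemma~\ref{lem:cost}.
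\end{proof}

\noindent\textbf{The information that equations allow.} It remains to bound $g$ from below. The user may reuse equations certified in earlier rounds, so we need a quantity that accounts for all future uses of a space. For a subspace $U\subseteq\RR^X$ and a probability vector $\mu\in U$, let
\[
F(U,\mu)=\min\sum_i\lambda_iH(\nu_i),
\]
where the minimum is over all finite convex combinations $\mu=\sum_i\lambda_i\nu_i$ of probability vectors $\nu_i\in U$. These vectors form a polytope and entropy is concave, so the minimum is attained using its vertices. The function $F(U,\cdot)$ is convex, and $F(U,\mu)\leq H(\mu)$.

Let $\mu_j^s$ be the posterior of $\theta$ given $(\Pi_j,X_s)$. By \eqref{eq:rect}, it is the normalized restriction of $a_{\Pi_j}$ to $X_s$. So $\mu_0^s$ is uniform, and $\mu_j^s\in V_j|_{X_s}$ for $j\geq1$. Define
\[
\Psi_j(s)=\log s-\E\,F\bigl(V_j|_{X_s},\mu^s_{j-1}\bigr),\qquad j\in[r].
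\]
This is the most information about $\theta$, given $X_s$, that could have been revealed if the user replaced $Q_j$ by any signal whose posteriors lie in $V_j|_{X_s}$.

\begin{lemma}\label{lem:bit}
For every $s\in[K]$, we have $\Psi_1(s)=0$ and $\Psi_r(s)\geq\log(s/\bar N)$. For $2\leq j\leq r$,
\[
\Psi_j(s)\leq\Psi_{j-1}(s)+\min\{\Delta_j(s),\ \log(1+\Delta_j(s))\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:V1}. The posteriors $\mu_j^s$ form a martingale in $j$, and $V_j$ is determined by $\Pi_{j-1}$. Convexity therefore gives
\begin{equation}\label{eq:conv}
\E\,F(V_j|_{X_s},\mu^s_{j-1})\leq\E\,F(V_j|_{X_s},\mu^s_j).
\end{equation}
For $j=r$, the right side is at most $\E H(\mu_r^s)\leq\E\log N\leq\log\bar N$. This proves the second claim.

Next, let $U\subseteq U'$ be subspaces with $\delta=\dim U'-\dim U$, and let $\mu\in U$ be a probability vector. We show that
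\begin{equation}\label{eq:onebit}
F(U,\mu)\leq F(U',\mu)+\log(1+\delta).
\end{equation}
Take an optimal decomposition $\mu=\sum_i\lambda_i\nu_i$ in $U'$. The condition $\sum_ix_i\nu_i\in U$ consists of at most $\delta$ homogeneous equations in $x$, and $(\lambda_i)$ satisfies it. By Lemma~\ref{lem:cara}, $(\lambda_i)$ is a convex combination of probability vectors $x$ that satisfy it and have at most $\delta+1$ nonzero entries. For each such $x$, the mixture $\sum_ix_i\nu_i$ lies in $U$ and has entropy at most $\sum_ix_iH(\nu_i)+\log(1+\delta)$. These mixtures decompose $\mu$, which proves \eqref{eq:onebit}.

Apply \eqref{eq:onebit} with $U=V_{j-1}|_{X_s}$, $U'=V_j|_{X_s}$ and $\mu=\mu^s_{j-1}$, and combine it with \eqref{eq:conv} for $j-1$. This gives $\Psi_j(s)\leq\Psi_{j-1}(s)+\E\log(1+\delta)$, where $\E\delta=\Delta_j(s)$. Since $\delta$ is a nonnegative integer, $\log(1+\delta)\leq\delta$. The other bound follows from Jensen's inequality.
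\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:inf}]
If $\bar N\geq R+\frac d4\log^2K$, then \eqref{eq:inflow} follows from $D\geq L\bar N$. So assume otherwise, which gives $\log\bar N=O(\log\log K)$. Summing Lemma~\ref{lem:bit} over $j$ gives $g(s)\geq1+\log(s/\bar N)$, and hence $g(\lfloor2^x\rfloor)\geq x-\log\bar N$. By Lemma~\ref{lem:int},
\[
D\geq L\bar N+\frac d4\Lambda^2-\frac d2\Lambda(2+\log\bar N)\geq L\bar N+\frac d4\log^2K-O(\log K\log\log K).
\]
None of the constants here depends on $r$ or $L$.

It remains to bound $\bar N$. If $N<R$, then \eqref{eq:bal} puts $\bar h$ in the span of a nonempty set of fewer than $R$ vectors of $\cC$. There are $O(1)$ such sets. For each one, choose a linear functional $\phi$ that vanishes on the set but not on all of $\cC$. The variables $\phi(h_k)$ are i.i.d.\ and nonconstant, so $\Pr(\sum_k\phi(h_k)=0)=O(K^{-1/2})$. To see this, pick two groups on which $\phi$ differs, and condition on their union and on all other columns. The union has size $\Omega(K)$ except with probability $e^{-\Omega(K)}$, and the event requires a binomial variable to take one prescribed value. Thus $\Pr(N<R)=O(K^{-1/2})$, and $\bar N\geq(1-O(K^{-1/2}))R$.
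\end{proof}

For Theorem~\ref{thm:r}, we need a different sample size in each round. The next lemma shows that, beyond a certain size, enlarging the sample barely increases $\Psi_j$. Its proof is a soft-covering calculation in the spirit of \cite{wyner,hayashi}.

\begin{lemma}\label{lem:sub}
For $2\leq j\leq r$ and $1\leq s\leq s'\leq K$,
\[
\Psi_j(s')\leq\Psi_j(s)+2(j-1)\,g(K)\,s^{-1/(j-1)}.
\]
\end{lemma}

\begin{proof}
Write $X=X_s$ and $X'=X_{s'}$. For each value of $(\Pi_{j-1},X')$, fix an optimal decomposition $\mu^{s'}_{j-1}=\sum_i\lambda_i\nu_i$ in $V_j|_{X'}$. Let $Y$ equal $i$ with probability $\lambda_i\nu_i(\theta)/\mu^{s'}_{j-1}(\theta)$, using fresh randomness, and put $Z=(\Pi_{j-1},Y)$. The posterior of $\theta$ given $(Z,X')$ is $\nu=\nu_Y$. Given $(\theta,X')$, the variables $X$ and $Z$ are independent. Hence
\begin{equation}\label{eq:chain}
\Psi_j(s')=I(\theta;Z\mid X')=I(\theta;Z\mid X,X')+I(X;Z\mid X').
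\end{equation}

The posterior of $\theta$ given $(Z,X,X')$ is the normalized restriction of $\nu$ to $X$, which lies in $V_j|_X$. Given $(\Pi_{j-1},X)$, these posteriors average to $\mu^s_{j-1}$. Also, $\theta$ is uniform on $X$ given $(X,X')$. So the first term on the right of \eqref{eq:chain} is at most $\Psi_j(s)$.

For the second term, write $\nu(X)=\sum_{k\in X}\nu(k)$. Given $(\theta,Z,X')$, the set $X$ is uniform among the $s$-subsets of $X'$ that contain $\theta$. Therefore
\[
\frac{\Pr(X\mid Z,X')}{\Pr(X\mid X')}=\frac{s'}s\,\nu(X),\qquad \E[\nu(X)\mid\theta,Z,X']\leq\nu(\theta)+\frac s{s'}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:soft}
I(X;Z\mid X')\leq\E\log\Bigl(1+\frac{s'\nu(\theta)}s\Bigr).
\end{equation}

Put $\rho_i=\mu_i^{s'}$ for $1\leq i<j$, and $\rho_j=\nu$. By \eqref{eq:V1}, $\rho_1$ is uniform, so
\[
s'\nu(\theta)=\prod_{i=2}^j\frac{\rho_i(\theta)}{\rho_{i-1}(\theta)}.
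\]
Condition on $(\Pi_{i-1},X')$. The conditional mean of the $i$th ratio is the trace of the matrix with entries $\E[\rho_i(k)\rho_i(k')]/\rho_{i-1}(k)$, where $k,k'$ range over the support of $\rho_{i-1}$. This matrix is stochastic, so its eigenvalues have modulus at most $1$ and its trace is at most its rank. Its rows are restrictions of vectors in $V_i$, so its rank is at most $\dim V_i$. Each ratio thus has unconditional mean at most $g(K)$.

With $n=j-1$, the AM--GM inequality now gives $\E[(s'\nu(\theta))^{1/n}]\leq g(K)$. Since $\log(1+y)\leq n\log(1+y^{1/n})\leq2ny^{1/n}$ for $y\geq0$, the right side of \eqref{eq:soft} is at most $2n\,g(K)s^{-1/n}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:r}]
For $r=1$, \eqref{eq:V1} gives $N=K$, and so $D\geq KL$. Let $r\geq2$. We may assume that $D\leq K^{1/r+o(1)}$, which is the size of the claimed bound. Lemmas~\ref{lem:cost} and~\ref{lem:lo}(a) then give
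\[
g(K)\leq1+D/\gamma\leq K^{1/r+o(1)}.
\]
Fix $0<\varepsilon<1/(2r)$. For $2\leq j\leq r$, put
\[
s_j=\lceil K^{(j-1)/r+\varepsilon}\rceil,\qquad M_j=1+\Delta_j(s_j),
\]
and let $s_{r+1}=K$. Then $g(K)s_j^{-1/(j-1)}=o(1)$. By Lemmas~\ref{lem:sub} and~\ref{lem:bit},
\[
\Psi_j(s_{j+1})\leq\Psi_j(s_j)+o(1)\leq\Psi_{j-1}(s_j)+\log M_j+o(1).
\]
Summing over $j$, and using $\Psi_1(s_2)=0$ and $\Psi_r(K)\geq\log(K/\bar N)$, we obtain
\begin{equation}\label{eq:prod}
\bar N\,M_2\cdots M_r\geq(1-o(1))K.
\end{equation}

By the monotonicity of $\Delta_j$, we have $g(\lfloor2^x\rfloor)\geq\sum_{j:\,\log s_j\leq x}(M_j-1)$, where $j$ ranges over $2,\dots,r$. Also, $\Lambda-\log s_j\geq(\frac{r-j+1}r-2\varepsilon)\log K$ for large $K$. Lemma~\ref{lem:int} therefore gives
\[
D+O(\log K)\geq L\bar N+\sum_{j=2}^r\Bigl(\frac{r-j+1}r-2\varepsilon\Bigr)M_j\,\frac d2\log K.
\]
Apply the AM--GM inequality to the $r$ terms on the right, and use \eqref{eq:prod}:
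\[
D\geq(1-o(1))\,r\Biggl(KL\Bigl(\frac d2\log K\Bigr)^{r-1}\prod_{i=1}^{r-1}\Bigl(\frac ir-2\varepsilon\Bigr)\Biggr)^{1/r}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Low-complexity LV-PIR Scheme for Every Matrix}

The schemes above search through random partitions, and are efficient only for typical $\bH$. At the price of a constant factor, both features can be removed. In the following scheme, the DB only counts group members in intervals, and the parties solve linear systems with at most $R$ equations.

\begin{theorem}\label{thm:low}
For all integers $r,m\geq2$, there is a correct and private scheme with $r$ rounds that, for every $\bH\in\cC^K$, downloads at most
\[
(r-1)\,mR(P-1)\lceil\log(K+1)\rceil+RL\lceil K/m^{r-1}\rceil\quad\text{bits}.
\]
\end{theorem}

\begin{proof}
We maintain a balanced likelihood vector $w=\sum_Bw_B\one_B$, where the sum is over at most $R$ disjoint intervals. Initially there is the single interval $[K]$. In each of the first $r-1$ rounds, every interval is cut into $m$ subintervals whose sizes differ by at most one. For each subinterval, the DB sends the number of its messages in each of the groups $1,\dots,P-1$.

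The user now knows the column sum of each subinterval, and can compute $\bar h$ because $w$ is balanced. For vectors that are constant on each subinterval and zero elsewhere, \eqref{eq:bal} is then a known system of at most $R-1$ homogeneous equations in the weights. Lemma~\ref{lem:cara} decomposes $w$ into nonnegative balanced vectors that each use at most $R$ subintervals. The next query selects one of them as in Section~\ref{sec:cond}. After $r-1$ such steps, each interval has at most $\lceil K/m^{r-1}\rceil$ messages, and the last answer sends them all.
\end{proof}

\begin{remark}[On the optimality of the low-complexity scheme]
Taking $m=2$ and $r=\lceil\log K\rceil+1$ gives a cost of $RL+O(\log^2K)$. For fixed $r$ and $L=K^{o(1)}$, taking $m=\lceil(KL/\log K)^{1/r}\rceil$ gives $O((KL)^{1/r}(\log K)^{1-1/r})$. The worst-case cost is at least the average cost. So Theorems~\ref{thm:inf} and~\ref{thm:r} also give the optimal worst-case cost over $\bH\in\cC^K$, up to a constant factor.
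\end{remark}

\section{Discussion}

We have shown that the savings of LV-PIR do not require the user to hold the characteristic matrix. For independent columns from a fixed finite set, an overhead of about $\frac d4\log^2K$ bits suffices, and the resulting total cost is asymptotically optimal. For a fixed number of rounds and $L=K^{o(1)}$, the cost remains polynomial in $K$, and \eqref{eq:r} gives its asymptotic value.

Some discreteness assumption on the columns is needed. If they have a density on the probability simplex, then $\kappa(U)=\infty$ for every $U\neq\{0\}$, and the proof of Lemma~\ref{lem:cost} gives $D\geq KL$ for any number of rounds. Our schemes also rely on the DB following the protocol, since the user cannot check that an announced partition is balanced.

Three questions remain open. We have not determined the leading constants for worst-case $\bH$, where some groups may be very small. Our lower bounds do not cover a user who knows the single column $h_\theta$ and may base the queries on it. Finally, it would be interesting to find the optimal cost when a small leakage about $S$ is allowed.

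\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{sunjafar}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{wpir}
H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi, ``The capacity of single-server weakly-private information retrieval,'' arXiv:2001.08727, 2020.

\bibitem{lvpir}
I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``Latent-variable private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2020; arXiv:2001.05998.

\bibitem{lvcap}
I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``On the capacity of latent variable private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{rg}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy and maximal correlation,'' arXiv:1712.08500, 2017.

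\bibitem{halasz}
G.~Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, 1977.

\bibitem{fjz}
A.~Ferber, V.~Jain, and Y.~Zhao, ``On the number of Hadamard matrices via anti-concentration,'' arXiv:1808.07222, 2018.

\bibitem{kn}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{am}
R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.

\bibitem{wyner}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

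\end{thebibliography}

\end{document}
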